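# The Entropic Bias of Barycentric Weak Optimal Transport: Sharp Rates and a Gaussian Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barycentric weak optimal transport assigns to each source point the mean of its target locations. Scaling algorithms compute these means after adding an entropy term with weight $\varepsilon$. We ask how far, and in which direction, this term moves them. For the quadratic cost, the means stay in place only if they are constant. Their worst-case $L^2$ displacement is of order $\sqrt\varepsilon$ on the line and of order $\sqrt{\varepsilon\log(1/\varepsilon)}$ in every dimension $d\ge3$. Our main result identifies the displacement when the marginals agree. For every marginal with finite second moment and entropy, it equals $-\frac12\sqrt\varepsilon\,T+o(\sqrt\varepsilon)$, where $T$ is the Brenier map onto the standard Gaussian. More generally, for marginals at distance of order $\sqrt\varepsilon$, the entropy term turns into a log-determinant barrier on the cone of convex gradients.

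## 1 Introduction

Weak optimal transport (OT) allows the cost at a source point to depend on the whole distribution of its targets [11]. In the barycentric case it depends only on their mean $m_\pi(x)=\mathbb E_\pi[Y\mid X=x]$. We study the regularized problem

$$V_\varepsilon(\mu,\nu):=\min_{\pi\in\Pi(\mu,\nu)}\int|x-m_\pi(x)|^2\,d\mu(x)+\varepsilon\,\mathrm{KL}(\pi,\mu\otimes\nu).\tag{1.1}$$

Its optimal mean $m_\varepsilon$ is unique for every $\varepsilon\ge0$. The map $m_0$ sends $\mu$ to its Wasserstein projection onto the measures below $\nu$ in convex order [2, 10].

Von Lindheim and Steidl [18] make barycentric weak OT accessible to generalized iterative scaling by introducing an auxiliary plan and adding entropy. On a fine auxiliary grid, their problem reduces to (1.1), see Section 2.4. They observe that the means hardly change in their example and ask whether regularization preserves them in general. It almost never does, which raises the question of the size and shape of the bias $m_\varepsilon-m_0$.

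Duality and convergence for entropic weak transport are studied in [3, 4], and the related Schrödinger–Bass problem in [12]. For classical OT, the behavior as $\varepsilon\to0$ is well understood. There are expansions of the value [6, 7, 9, 16], general bounds of order $\varepsilon\log(1/\varepsilon)$ [5, 8], and separate rates for cost and entropy [13]. If both marginals have the same smooth density $\rho$, the conditional mean of the classical entropic plan is $x+\frac\varepsilon4\nabla\log\rho(x)$ to first order [1, 14]. We are not aware of a corresponding expansion, or of sharp rates, for the means in (1.1).

The weak problem behaves quite differently. For $\mu=\nu$ with finite second moment and entropy, we prove

$$m_\varepsilon=\mathrm{id}-\frac{\sqrt\varepsilon}{2}\,T+o(\sqrt\varepsilon)\quad\text{in }L^2(\nu),$$

where $T$ is the Brenier map from $\nu$ to $\mathcal N(0,\mathrm{Id})$. The bias is thus much larger than in classical OT and depends nonlocally on the density. Its limiting law is the same Gaussian for all $\nu$. We obtain this from a limit theorem for marginals at distance of order $\sqrt\varepsilon$.

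On either side of this critical case, namely for strict contractions and for martingale couplings of finite entropy, the bias is $o(\sqrt\varepsilon)$. On the line it never exceeds $\sqrt\varepsilon$, whatever the marginals. From dimension three on, a logarithmic factor is unavoidable. The worst-case order in dimension two remains open.

Section 2 collects notation and duality. Section 3 proves an expansion for classical regularized OT in which one marginal varies with the regularization parameter. Section 4 contains the results on the bias, and Section 5 lists open questions.

## 2 Preliminaries and Notation

### 2.1 Notation

Let $\mathcal P_2$ be the set of probability measures $\alpha$ on $\mathbb R^d$ with $|\alpha|_2:=(\int|a|^2d\alpha)^{1/2}<\infty$, and let $\mathcal W_2$ be the Wasserstein distance. We write $a\cdot y$ and $|\cdot|$ for the Euclidean product and norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for their $L^2$ versions.

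The mutual information $I(\pi)$ of a coupling is its Kullback–Leibler divergence from the product of its marginals. We use the convention $0\cdot\infty=0$. If $\alpha$ has a density $p$, we set $H(\alpha):=-\int p\log p$, and otherwise $H(\alpha):=-\infty$. Since

$$H(\alpha)=\tfrac12|\alpha|_2^2+\tfrac d2\log(2\pi)-\mathrm{KL}(\alpha,\mathcal N(0,\mathrm{Id})),\tag{2.1}$$

the entropy $H$ is less than $+\infty$ and upper semicontinuous on $(\mathcal P_2,\mathcal W_2)$.

### 2.2 Optimal Transport

For $\alpha,\nu\in\mathcal P_2$ and $\tau\ge0$, we write quadratic OT in the form

$$S_\tau(\alpha,\nu):=\max_{\gamma\in\Pi(\alpha,\nu)}\int a\cdot y\,d\gamma-\tau I(\gamma).$$

We use the following standard facts.

* **(F1)** There is a lower semicontinuous convex $\varphi\in L^1(\nu)$ with $\varphi^*\in L^1(\alpha)$ and $S_0=\int\varphi\,d\nu+\int\varphi^*d\alpha$. Maximizers for $\tau=0$ have monotone support. If $\nu$ has a density, the only maximizer is $(\nabla\varphi,\mathrm{id})_\#\nu$, and the Brenier map $\nabla\varphi$ is the only gradient of a convex function pushing $\nu$ to $\alpha$ [17, Thms. 2.9, 2.12].
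* **(F2)** If $\nu$ and $\alpha$ have densities $\rho$ and $p$, then $\rho=p(\nabla\varphi)\det\nabla^2\varphi$ holds $\nu$-a.e. Here $\nabla^2\varphi$ is the density of the absolutely continuous part of the Hessian measure $D^2\varphi$ (McCann, see [17, Thm. 4.8]).
* **(F3)** For $\tau>0$, the maximizer is unique. Its density with respect to $\alpha\otimes\nu$ is $\exp((a\cdot y-f(a)-g(y))/\tau)$ with $f\in L^1(\alpha)$ and $g\in L^1(\nu)$ [15, Sec. 4].

### 2.3 Barycentric Weak Optimal Transport

Let $\mu,\nu\in\mathcal P_2$, and let $F_\varepsilon(\pi)$ be the objective in (1.1). It is convex and lower semicontinuous on the compact set $\Pi(\mu,\nu)$, and its first term is strictly convex in $m_\pi$. Hence a minimizer $\pi_\varepsilon$ exists, and $m_\varepsilon:=m_{\pi_\varepsilon}$ is unique.

We need the following form of weak transport duality, cf. [3, 4]. Let $X\sim\mu$. For a square integrable random vector $h$ on the same probability space, set

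$$D_\varepsilon(h):=\langle h,X\rangle-\tfrac14\|h\|^2-S_\varepsilon(\mathrm{law}(h),\nu).$$

Furthermore, let $h_\varepsilon:=2(X-m_\varepsilon(X))$ and $\alpha_\varepsilon:=\mathrm{law}(h_\varepsilon)$. Note that $|\alpha_\varepsilon|_2\le2|\mu|_2+2|\nu|_2$.

**Lemma 2.1.** *Let $\varepsilon\ge0$. The plan $\pi_\varepsilon$ maximizes $\langle h_\varepsilon,m_\pi(X)\rangle-\varepsilon I(\pi)$, and for $(X,Y)\sim\pi_\varepsilon$ the law of $(h_\varepsilon,Y)$ attains $S_\varepsilon(\alpha_\varepsilon,\nu)$. For all $h$ and all $\pi\in\Pi(\mu,\nu)$,*

$$V_\varepsilon=D_\varepsilon(h_\varepsilon)\ge D_\varepsilon(h)+\tfrac14\|h-h_\varepsilon\|^2,\tag{2.2}$$

$$F_\varepsilon(\pi)\ge V_\varepsilon+\|m_\pi-m_\varepsilon\|^2.\tag{2.3}$$

*Proof.* Draw $Y$ from $\pi(\cdot\mid X)$, conditionally independently of $h$. The data processing inequality gives

$$L_h(\pi):=\langle h,m_\pi(X)\rangle-\varepsilon I(\pi)\le S_\varepsilon(\mathrm{law}(h),\nu).$$

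If $h$ is a function of $X$, equality is attained by drawing $Y$ given $h$ from a maximizer of $S_\varepsilon$. Completing the square yields

$$F_\varepsilon(\pi)=\langle h,X\rangle-\tfrac14\|h\|^2-L_h(\pi)+\|X-m_\pi(X)-h/2\|^2.\tag{2.4}$$

For $h=h_\varepsilon$, the last term is $\|m_\pi-m_\varepsilon\|^2$. It is $O(t^2)$ along the segment $(1-t)\pi_\varepsilon+t\pi$. As $L_{h_\varepsilon}$ is concave, $\pi_\varepsilon$ must maximize it, so $L_{h_\varepsilon}(\pi_\varepsilon)=S_\varepsilon(\alpha_\varepsilon,\nu)$. The remaining claims follow from data processing and (2.4). ∎

The lemma also gives stability. Consider a second problem with data $X'\sim\mu'$ and $\nu'$, and put $\omega:=\|X-X'\|+\mathcal W_2(\nu,\nu')$. Gluing with an optimal plan between $\nu$ and $\nu'$ shows $|D_\varepsilon(h)-D'_\varepsilon(h)|\le\omega\|h\|$. Adding the two instances of (2.2), we get

$$\|h_\varepsilon-h'_\varepsilon\|^2\le2\omega\,(\|h_\varepsilon\|+\|h'_\varepsilon\|),\qquad\varepsilon\ge0.\tag{2.5}$$

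### 2.4 Eliminating the Auxiliary Plan

For finitely supported marginals, the scheme in [18] uses a grid $(y_k)$ and minimizes

$$\sum_{i,k}\pi^y_{ik}|x_i-y_k|^2+\varepsilon\sum_{i,k}\pi^y_{ik}\log\pi^y_{ik}+\varepsilon\sum_{i,j}\pi^x_{ij}\log\pi^x_{ij}.\tag{2.6}$$

Here $\pi^x\in\Pi(\mu,\nu)$, and each row of $\pi^y\ge0$ has the same mass and mean as the corresponding row of $\pi^x$.

**Lemma 2.2.** *Let the grid be $\{y\in\delta\mathbb Z^d:|y|\le3\}$ with $\delta=o(\sqrt\varepsilon)$. Then the solution of (2.6) satisfies $\|m_{\pi^x}-m_\varepsilon\|=o(\sqrt\varepsilon)$, uniformly over finitely supported $\mu,\nu$ in the unit ball.*

*Proof.* Minimizing over $\pi^y$ turns (2.6) into $F_\varepsilon(\pi^x)+\int g(m_{\pi^x})\,d\mu$ plus a constant. Here $g(m)$ is the minimum of $\sum_kp_k(|y_k-m|^2+\varepsilon\log p_k)$ over probability vectors $p$ with mean $m$. Dropping the mean constraint gives

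$$g(m)\ge-\varepsilon\log\sum_ke^{-|y_k-m|^2/\varepsilon}\ge-d\varepsilon\log(1+\sqrt{\pi\varepsilon}/\delta).$$

Conversely, let $q$ be the density of $\mathcal N(m,\frac\varepsilon2\mathrm{Id})$ conditioned on $|y-m|\le1$. Set $p_k:=\int\chi_kq$, where the $\chi_k$ are the multilinear hat functions of the lattice. This preserves the mean and increases the variance by at most $d\delta^2/4$. Jensen's inequality gives $\sum_kp_k\log p_k\le d\log\delta-H(q)$, and $H(q)=\frac d2\log(\pi e\varepsilon)+o(1)$.

Together, $g(m)=-d\varepsilon\log(\sqrt{\pi\varepsilon}/\delta)+o(\varepsilon)$ uniformly for $|m|\le1$. Thus $F_\varepsilon(\pi^x)\le V_\varepsilon+o(\varepsilon)$, and (2.3) applies. ∎

## 3 Regularized Transport with a Varying Marginal

The dual functional involves classical OT between $\nu$ and the unknown measure $\alpha_\varepsilon$. We therefore study, for $\tau>0$, the remainder

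$$R_\tau(\alpha,\nu):=\frac{S_0(\alpha,\nu)-S_\tau(\alpha,\nu)}{\tau}+\frac d2\log(2\pi\tau).$$

For fixed regular marginals, it tends to $\frac12(H(\alpha)+H(\nu))$ as $\tau\to0$ [7, 16]. We need an upper bound along *every* convergent sequence of first marginals, without any regularity.

### 3.1 Lower Bound

The next inequality is a known consequence of the dynamic formulation of regularized OT, see [6, 7, 13]. To cover our assumptions directly, we give a short proof in the style of complex interpolation.

**Proposition 3.1.** *For $\alpha,\nu\in\mathcal P_2$ and $\tau>0$, we have $R_\tau(\alpha,\nu)\ge\frac12(H(\alpha)+H(\nu))$.*

*Proof.* We may assume that both entropies are finite, and denote the densities by $p$ and $\rho$. With $\varphi$ from (F1), set $\Gamma(a,y):=\varphi^*(a)+\varphi(y)-a\cdot y\ge0$. Take nonnegative $f,g\in L^1\cap L^2(\mathbb R^d)$ that vanish where $\varphi^*$, respectively $\varphi$, is infinite. The function

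$$Z(z):=z^{d/2}\iint f(a)g(y)e^{-z\Gamma(a,y)}\,da\,dy$$

is holomorphic for $\operatorname{Re}z>0$, continuous up to the boundary, and $O(|z|^{d/2})$.

For $z=\mathrm it$, the kernel is the Fourier kernel $e^{\mathrm it\,a\cdot y}$ times unimodular functions of $a$ and of $y$. Plancherel's theorem gives $|Z(\mathrm it)|\le(2\pi)^{d/2}\|f\|\|g\|$. By the Phragmén–Lindelöf principle, the same bound holds at $z=1/\tau$. Monotone convergence yields

$$\iint\sqrt{p(a)\rho(y)}\,e^{-\Gamma(a,y)/\tau}\,da\,dy\le(2\pi\tau)^{d/2}.$$

Now apply the inequality $I(\gamma)\ge\int u\,d\gamma-\log\int e^u\,d(\alpha\otimes\nu)$ to $u=-\Gamma/\tau-\frac12\log p-\frac12\log\rho$. For every $\gamma\in\Pi(\alpha,\nu)$, we obtain

$$\frac1\tau\int\Gamma\,d\gamma+I(\gamma)\ge\tfrac12(H(\alpha)+H(\nu))-\tfrac d2\log(2\pi\tau).$$

The minimum of the left-hand side is $(S_0-S_\tau)/\tau$. ∎

### 3.2 Upper Bounds

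Part (i) below is the block approximation in Minty's coordinate $a+y$, an idea from [5, 8]. For part (ii), we use Gaussian kernels on most of the mass and blocks on the rest.

**Proposition 3.2.** *Let $\alpha,\nu\in\mathcal P_2$.*

*(i) For $0<\tau\le1$, we have $R_\tau(\alpha,\nu)\le C_d(1+|\alpha|_2+|\nu|_2)$.*

*(ii) Let $H(\nu)>-\infty$. If $\tau_n\to0$ and $\alpha_n\to\alpha$ weakly with $\sup_n|\alpha_n|_2<\infty$, then*

$$\limsup_{n\to\infty}R_{\tau_n}(\alpha_n,\nu)\le\tfrac12(H(\alpha)+H(\nu)).$$

*Proof.* Let $\gamma$ attain $S_0(\alpha,\nu)$. For a symmetric measure $\kappa\ll\gamma\otimes\gamma$ in the variables $(a,y),(a',y')$, define

$$\mathcal E(\kappa):=\int\Big[\frac{(a-a')\cdot(y-y')}{2\tau}+\log\frac{d\kappa}{d(\gamma\otimes\gamma)}+\frac d2\log(2\pi\tau)\Big]d\kappa.$$

If $\kappa\in\Pi(\gamma,\gamma)$, the law of $(a,y')$ is admissible in $S_\tau$. Symmetry and data processing then give $R_\tau\le\mathcal E(\kappa)$.

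Suppose that $\kappa=\kappa'+\kappa''$ with symmetric parts of masses $1-\eta$ and $\eta$. By convexity of $t\log t$, splitting $\mathcal E$ costs at most the binary entropy of $\eta$, which is bounded by $2\sqrt\eta$. Hence

$$R_\tau(\alpha,\nu)\le\mathcal E(\kappa')+\mathcal E(\kappa'')+2\sqrt\eta.\tag{3.1}$$

*Step 1: Blocks.* Let $r\le\gamma$ be a nonnegative measure of mass $\eta$. Partition $\mathbb R^d$ into cubes $Q_k$ of side $\sqrt\tau$. Let $r_k$ be the restriction of $r$ to $\{a+y\in Q_k\}$, with mass $\eta_k$, and set

$$\kappa'':=\sum_{\eta_k>0}r_k\otimes r_k/\eta_k.$$

Both marginals of $\kappa''$ equal $r$. On the $k$-th block, its density is at most $1/\eta_k$, and

$$(a-a')\cdot(y-y')\le\tfrac14|a+y-a'-y'|^2\le d\tau/4.$$

Let $q_k$ be the mass of $Q_k$ under the probability density proportional to $e^{-|z|}$. Then $q_k\ge c_d\tau^{d/2}e^{-|z|}$ for all $z\in Q_k$. The log-sum inequality gives

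$$-\sum_k\eta_k\log\eta_k\le-\eta\log\eta-\eta\log(c_d\tau^{d/2})+\int|a+y|\,dr.$$

By the Cauchy–Schwarz inequality,

$$\mathcal E(\kappa'')\le C_d\sqrt\eta\,(1+|\alpha|_2+|\nu|_2).\tag{3.2}$$

The choice $r=\gamma$ proves (i).

*Step 2: Convergence of the potentials.* For (ii), pass to a subsequence realizing the upper limit. Let $\rho$ be the density of $\nu$ and $\Omega$ the interior of the convex hull of its support, so that $\nu(\Omega)=1$. Let $\nabla\varphi_n$ be the Brenier map from $\nu$ to $\alpha_n$. Each $\varphi_n$ is finite on $\Omega$. For $x\in\Omega$ and $s\in\partial\varphi_n(x)$, monotonicity gives

$$\int(s\cdot(y-x))_+\,d\nu(y)\le|\alpha_n|_2\,(|\nu|_2+|x|).$$

For $x$ in a compact set $K\subset\Omega$, the left-hand side is at least $c_K|s|$ with $c_K>0$. Thus the $\varphi_n$ are locally Lipschitz, uniformly in $n$.

After adding constants and passing to a subsequence, they converge locally uniformly on $\Omega$ to a convex function $\varphi$. Consequently, $\nabla\varphi_n\to\nabla\varphi$ a.e., $D^2\varphi_n\to D^2\varphi$ vaguely, and $(\nabla\varphi)_\#\nu=\alpha$.

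*Step 3: Gaussian kernels.* Take finitely many disjoint compact sets $K_j\subset\Omega$ that are null for the singular part of $D^2\varphi$. Suppose that

$$\rho\ge\rho_j>0\quad\text{and}\quad\nabla^2\varphi\preceq P_j\quad\text{on }K_j,$$

with constants $\rho_j$ and positive definite matrices $P_j$. Let $w_j:=\rho_j|K_j|$. Choose $\delta>0$ such that the closed neighborhoods $K_j^{2\delta}$ lie in $\Omega$.

We identify the optimal plan for $(\alpha_n,\nu)$ with $\nu$ through $y\mapsto(\nabla\varphi_n(y),y)$. With $g_{j,n}$ the density of $\mathcal N(0,\tau_nP_j^{-1})$, define

$$d\kappa'_n:=\sum_j\rho_j\,1_{K_j}(y)1_{K_j}(y')1_{\{|y-y'|\le\delta\}}\,g_{j,n}(y'-y)\,dy\,dy'.$$

This measure is symmetric, and its marginal is at most $\nu$.

Substitute $y'=y+\sqrt{\tau_n}z$ and use continuity of translations in $L^1$. The mass of the $j$-th summand tends to $w_j$, and its integral of $\frac12z\cdot P_jz$ tends to $w_jd/2$. Its density with respect to $\nu\otimes\nu$ is at most $g_{j,n}/\rho_j$. So the last two terms of $\mathcal E(\kappa_n')$ have upper limit at most

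$$\sum_jw_j\big(-\log\rho_j+\tfrac12\log\det P_j-\tfrac d2\big).$$

For the first term, we use that for $|z|\le\delta$,

$$\int_{K_j}(\nabla\varphi_n(y+z)-\nabla\varphi_n(y))\cdot z\,dy\le z\cdot D^2\varphi_n(K_j^{2\delta})z.$$

This follows from the fundamental theorem of calculus after mollification. The integrand is nonnegative, so we may drop the condition $y'\in K_j$. The first term of $\mathcal E(\kappa'_n)$ therefore has upper limit at most

$$\tfrac12\sum_j\rho_j\operatorname{tr}\big(P_j^{-1}D^2\varphi(K_j^{2\delta})\big).$$

As $\delta\to0$, this tends to a number not exceeding $\frac d2\sum_jw_j$.

We couple the remaining mass by Step 1. With a constant $C$ depending only on $d$ and the moment bounds, (3.1) and (3.2) give

$$\limsup_nR_{\tau_n}(\alpha_n,\nu)\le\sum_jw_j\big(-\log\rho_j+\tfrac12\log\det P_j\big)+C\Big(1-\sum_jw_j\Big)^{1/2}.\tag{3.3}$$

*Step 4: Exhaustion.* Fix $\lambda>0$ and set

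$$\alpha^\lambda:=(\nabla\varphi+\lambda\,\mathrm{id})_\#\nu,\qquad u:=-\log\rho+\tfrac12\log\det(\nabla^2\varphi+\lambda\,\mathrm{Id}).$$

The measure $\alpha^\lambda\in\mathcal P_2$ has a density, because the map has a Lipschitz inverse. The log-determinant is bounded below, and $H(\alpha^\lambda)<\infty$. Hence (F2) shows that $u\in L^1(\nu)$ and $\int u\,d\nu=\frac12(H(\nu)+H(\alpha^\lambda))$.

Given $\sigma>0$, partition $\nu$-almost all of $\Omega$ into countably many Borel sets, null for the singular part of $D^2\varphi$, on which

$$\rho_j\le\rho\le e^\sigma\rho_j,\qquad\nabla^2\varphi\preceq P_j\preceq\nabla^2\varphi+\lambda\,\mathrm{Id}$$

for suitable $\rho_j>0$ and $P_j\succ0$. Choose compact subsets $K_j$ of finitely many of them with $\nu(\bigcup_jK_j)\ge1-\sigma$.

Then $\sum_jw_j\ge e^{-\sigma}(1-\sigma)$, and the first sum in (3.3) is at most $\sum_j\int_{K_j}(\rho_j/\rho)(u+\sigma)\,d\nu$. Letting $\sigma\to0$ bounds the left-hand side of (3.3) by $\frac12(H(\nu)+H(\alpha^\lambda))$. Finally, let $\lambda\to0$ and use the upper semicontinuity of $H$. ∎

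## 4 The Bias of the Optimal Means

### 4.1 Worst-Case Size

We begin with the question of exact preservation.

**Proposition 4.1.** *Let $\mu,\nu\in\mathcal P_2$ and $\varepsilon>0$. Then $m_\varepsilon=m_0$ if and only if $m_0$ is constant.*

*Proof.* If $m_0$ is constant, then $\mu\otimes\nu$ minimizes both terms in (1.1).

Conversely, let $m_\varepsilon=m_0$. Then $\pi_\varepsilon$ also solves the unregularized problem. By Lemma 2.1, the law of $(h_\varepsilon,Y)$ attains both $S_\varepsilon$ and $S_0$. Its support is a product set by (F3) and monotone by (F1). This forces $(a-a')\cdot(y-y')=0$ for all $a,a'\in\operatorname{supp}\alpha_\varepsilon$ and $y,y'\in\operatorname{supp}\nu$. Hence $\langle h_\varepsilon,m_\pi(X)\rangle$ does not depend on $\pi$. Lemma 2.1 now gives $I(\pi_\varepsilon)=0$, so $m_\varepsilon$ is constant. ∎

Let $B_d(\varepsilon)$ be the supremum of $\|m_\varepsilon-m_0\|^2$ over all $\mu,\nu$ supported in the unit ball of $\mathbb R^d$. By (2.5), finitely supported measures give the same supremum.

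**Theorem 4.2.** *(i) For $d=1$, all $\mu,\nu\in\mathcal P_2$ and all $\varepsilon>0$,*

$$\|m_\varepsilon-m_0\|^2\le\frac{1+\log2}{2}\,\varepsilon.$$

*(ii) For every $d$, we have $B_d(\varepsilon)\le\frac d4\varepsilon\log(1/\varepsilon)+O(\varepsilon)$ as $\varepsilon\to0$.*

*(iii) There is $c>0$ such that $B_d(\varepsilon)\ge c\,\varepsilon\log(1/\varepsilon)$ for all $d\ge3$ and all small $\varepsilon$.*

Corollary 4.5 below shows that the constant in (i) cannot be lowered below $1/4$.

*Proof.* By Lemma 2.1, $\langle h_0,m_0(X)-m_\varepsilon(X)\rangle\ge0$. Since $h_\varepsilon-h_0=2(m_0-m_\varepsilon)(X)$, it follows that

$$2\|m_\varepsilon-m_0\|^2\le\langle h_\varepsilon,m_0(X)-m_\varepsilon(X)\rangle\le S_0(\alpha_\varepsilon,\nu)-\int a\cdot y\,d\gamma,\tag{4.1}$$

where $\gamma$ attains $S_\varepsilon(\alpha_\varepsilon,\nu)$. The right-hand side is at most $S_0-S_\varepsilon$, so Proposition 3.2(i) gives (ii).

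For (i), let $(A,Y)\sim\gamma$ and take $f,g$ from (F3). The marginal condition reads

$$g(y)=\varepsilon\log\int e^{(ay-f(a))/\varepsilon}d\alpha_\varepsilon(a)\quad\text{for }\nu\text{-a.e. }y,$$

and we use it to define $g$ on all of $\mathbb R$. Given $Y=y$, the cumulant generating function of $A$ is $\Lambda_y(t)=(g(y+\varepsilon t)-g(y))/\varepsilon$. Thus

$$\varepsilon\Lambda_y^*(a)=g^*(a)+g(y)-ay.$$

As $S_0\le\int g^*d\alpha_\varepsilon+\int g\,d\nu$, the right-hand side of (4.1) is at most $\varepsilon\,\mathbb E\Lambda_Y^*(A)$. Chernoff's inequality gives

$$e^{-\Lambda_y^*(a)}\ge\min\{\mathbb P(A\ge a\mid Y=y),\ \mathbb P(A\le a\mid Y=y)\}.$$

Hence $\mathbb P(\Lambda_Y^*(A)>s)\le\min\{1,2e^{-s}\}$. Integrating over $s\ge0$ yields $\mathbb E\Lambda^*_Y(A)\le1+\log2$.

For (iii), it suffices to treat $d=3$ and, after a dilation, measures in the ball of radius $3$. Write $e_u:=(\cos u,\sin u)$, and let $\sigma_{r,z}$ be the uniform distribution on the circle $\{(re_u,z):u\in\mathbb R\}$. Set $\Delta:=\frac18\sqrt{\varepsilon\log(1/\varepsilon)}$ and

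$$\mu:=\tfrac12\sigma_{1+\Delta,1}+\tfrac12\delta_{(0,0,1)},\qquad\nu:=\tfrac12\sigma_{1+\Delta,1}+\tfrac14\delta_0+\tfrac14\sigma_{2,2}.$$

Leaving the common circle in place and spreading the atom of $\mu$ over the rest of $\nu$ gives a martingale coupling. Thus $m_0=\mathrm{id}$.

Exchanging these roles saves information. Send the atom of $\mu$ uniformly to the common circle. Send $((1+\Delta)e_u,1)$ with equal probabilities to $0$ and to $(2e_v,2)$, where $v$ is uniform on $[u-\sqrt\Delta,u+\sqrt\Delta]$. The atom has no bias, and each point of the circle has bias at most $7\Delta/6$. The mutual information is $\log2+\frac14\log(\pi/\sqrt\Delta)$. Therefore

$$V_\varepsilon\le\Delta^2+\tfrac\varepsilon8\log(1/\Delta)+\varepsilon.\tag{4.2}$$

Suppose that $\|m_\varepsilon-\mathrm{id}\|\le\Delta/8$. For $x=((1+\Delta)e_u,1)$, consider the affine function

$$\ell_x(y):=\Delta+y_3-e_u\cdot(y_1,y_2).$$

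It vanishes at $x$ and has slope $\sqrt2$. On the common circle it equals $(1+\Delta)(1-\cos(u-v))$ at angle $v$, and on the rest of $\operatorname{supp}\nu$ it is at least $\Delta$.

The circle has $\mu$-mass $1/2$. By the Cauchy–Schwarz inequality, the $\pi_\varepsilon$-integral of $\ell_x(y)$ over pairs with $x$ on the circle is at most $\Delta/8$. Let $E$ be the set of such pairs with $\ell_x(y)<\Delta$. Markov's inequality gives $\pi_\varepsilon(E)\ge3/8$. On the other hand, $1-\cos t\ge2t^2/\pi^2$ for $|t|\le\pi$ implies $(\mu\otimes\nu)(E)\le\sqrt\Delta$. Data processing applied to $1_E$ yields

$$V_\varepsilon\ge\varepsilon I(\pi_\varepsilon)\ge\tfrac{3\varepsilon}{16}\log(1/\Delta)-\varepsilon\log2.$$

Since $\frac\varepsilon{16}\log(1/\Delta)\sim2\Delta^2$ and $\varepsilon=o(\Delta^2)$, this contradicts (4.2) for small $\varepsilon$. Hence $\|m_\varepsilon-m_0\|>\Delta/8$. ∎

### 4.2 Two Regimes with Small Bias

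For fixed marginals, the bias is often of smaller order.

**Proposition 4.3.** *Let $\mu,\nu\in\mathcal P_2$. In both of the following cases, $\|m_\varepsilon-m_0\|=o(\sqrt\varepsilon)$.*

*(i) The least mutual information $I^*$ of an unregularized minimizer is finite. In this case, $V_\varepsilon=V_0+\varepsilon I^*+o(\varepsilon)$.*

*(ii) The entropies $H(\nu)$ and $H(\alpha_0)$ are finite. In this case,*

$$V_\varepsilon=V_0+\tfrac\varepsilon2\big(H(\alpha_0)+H(\nu)-d\log(2\pi\varepsilon)\big)+o(\varepsilon).$$

*Proof.* (i) Applying (2.3) to the unregularized problem gives

$$V_0+\|m_\varepsilon-m_0\|^2+\varepsilon I(\pi_\varepsilon)\le V_\varepsilon\le V_0+\varepsilon I^*.$$

So every cluster point of $\pi_\varepsilon$ is an unregularized minimizer. Lower semicontinuity gives $\liminf I(\pi_\varepsilon)\ge I^*$, and both claims follow.

(ii) Adding (2.2) for the parameters $\varepsilon$ and $0$, we get

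$$\tfrac12\|h_\varepsilon-h_0\|^2\le\varepsilon\big(R_\varepsilon(\alpha_\varepsilon,\nu)-R_\varepsilon(\alpha_0,\nu)\big).$$

The right-hand side is $O(\varepsilon)$ by Propositions 3.1 and 3.2(i), so $\alpha_\varepsilon\to\alpha_0$. Propositions 3.1 and 3.2(ii) then show that both remainders tend to $\frac12(H(\alpha_0)+H(\nu))$. This proves the bound on the bias. By (2.2), the quantity $(V_\varepsilon-V_0)/\varepsilon+\frac d2\log(2\pi\varepsilon)$ lies between the two remainders, which proves the expansion. ∎

Case (i) includes fixed discrete problems and marginals joined by a martingale coupling of finite mutual information. Case (ii) includes strict contractions $\nu=(\nabla u)_\#\mu$ with $H(\mu)>-\infty$, $u\in C^2$ and $c\,\mathrm{Id}\preceq\nabla^2u\preceq(1-c)\mathrm{Id}$ for some $c>0$. Indeed, then $m_0=\nabla u$ by [10], and both $m_0$ and $\mathrm{id}-m_0$ are bi-Lipschitz.

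### 4.3 The Critical Regime

Equal marginals lie on the border between these two regimes. We treat them together with perturbations of order $\sqrt\varepsilon$. Let $\mathcal K\subset L^2(\nu;\mathbb R^d)$ be the cone of gradients of convex functions.

**Theorem 4.4.** *Let $\nu\in\mathcal P_2$ with $H(\nu)>-\infty$, and let $w_\varepsilon\to w$ in $L^2(\nu;\mathbb R^d)$ as $\varepsilon\to0$. Set*

$$X_\varepsilon:=\mathrm{id}+\tfrac12\sqrt\varepsilon\,w_\varepsilon,\qquad\mu_\varepsilon:=(X_\varepsilon)_\#\nu,$$

*and let $m_\varepsilon$ be the optimal mean for $V_\varepsilon(\mu_\varepsilon,\nu)$. Then*

$$J(T):=\tfrac12\|T-w\|^2-H(T_\#\nu)$$

*has a unique minimizer $T_w$ on $\mathcal K$, and*

$$\frac{2}{\sqrt\varepsilon}\big(X_\varepsilon-m_\varepsilon(X_\varepsilon)\big)\to T_w\quad\text{in }L^2(\nu).$$

*Moreover,*

$$V_\varepsilon(\mu_\varepsilon,\nu)=\tfrac\varepsilon2\Big(H(\nu)-d\log(2\pi\sqrt\varepsilon)+\tfrac12\|w\|^2-J(T_w)\Big)+o(\varepsilon).$$

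By (F2), $H(T_\#\nu)=H(\nu)+\int\log\det\nabla T\,d\nu$ whenever the left-hand side is finite. So $T_w$ is the projection of $w$ onto $\mathcal K$, regularized by a log-determinant barrier.

*Proof.* We apply Lemma 2.1 on the probability space $(\mathbb R^d,\nu)$ with $X=X_\varepsilon$. Put $\tau:=\sqrt\varepsilon$ and $b_\varepsilon:=h_\varepsilon/\tau$. For $b\in L^2(\nu;\mathbb R^d)$, let

$$G(b):=S_0(b_\#\nu,\nu)-\langle b,\mathrm{id}\rangle\ge0.$$

By (F1), $G$ vanishes on $\mathcal K$. Since $S_\varepsilon((\tau b)_\#\nu,\nu)=\tau S_\tau(b_\#\nu,\nu)$, we have

$$\Phi_\varepsilon(b):=\frac{D_\varepsilon(\tau b)}{\varepsilon}+\frac d2\log(2\pi\tau)=R_\tau(b_\#\nu,\nu)-\frac{G(b)}\tau+\frac12\langle b,w_\varepsilon\rangle-\frac14\|b\|^2.$$

For $T\in\mathcal K$, define

$$\Phi(T):=\tfrac12\big(H(\nu)+H(T_\#\nu)\big)+\tfrac12\langle T,w\rangle-\tfrac14\|T\|^2=\tfrac12\big(H(\nu)+\tfrac12\|w\|^2-J(T)\big).$$

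By (2.2) and Proposition 3.1, every fixed $T\in\mathcal K$ satisfies

$$\Phi_\varepsilon(b_\varepsilon)\ge\Phi(T)+\tfrac14\|T-b_\varepsilon\|^2+o(1).\tag{4.3}$$

Taking $T=\mathrm{id}$ shows that $\Phi_\varepsilon(b_\varepsilon)$ is bounded below. By Proposition 3.2(i), the term $R_\tau$ grows at most linearly in $\|b\|$. Hence $\|b_\varepsilon\|=O(1)$ and $G(b_\varepsilon)=O(\tau)$.

Take any sequence $\varepsilon\to0$. Along a subsequence, the plans $(b_\varepsilon,\mathrm{id})_\#\nu$ converge weakly to some $\gamma\in\Pi(\alpha,\nu)$ with $\alpha\in\mathcal P_2$. Let $\bar T$ be the Brenier map from $\nu$ to $\alpha$. By Step 2 in the proof of Proposition 3.2, the Brenier maps onto $(b_\varepsilon)_\#\nu$ converge to $\bar T$ a.e. along a further subsequence, and thus weakly in $L^2(\nu)$. Therefore $S_0((b_\varepsilon)_\#\nu,\nu)\to S_0(\alpha,\nu)$.

The function $a\cdot y$ is uniformly integrable under our plans, because $\|b_\varepsilon\|$ is bounded and the second marginal is fixed. Together with $G(b_\varepsilon)\to0$, this gives $\int a\cdot y\,d\gamma=S_0(\alpha,\nu)$. By (F1), $\gamma=(\bar T,\mathrm{id})_\#\nu$. Testing with $a\cdot\psi(y)$ for bounded continuous $\psi$ shows that $b_\varepsilon\to\bar T$ weakly in $L^2(\nu)$.

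Proposition 3.2(ii), the inequality $G\ge0$, and weak lower semicontinuity of the norm now yield

$$\limsup\Phi_\varepsilon(b_\varepsilon)\le\Phi(\bar T).$$

Combined with (4.3), this gives

$$\Phi(T)+\tfrac14\limsup\|T-b_\varepsilon\|^2\le\Phi(\bar T)\qquad\text{for all }T\in\mathcal K.$$

So $\bar T$ maximizes $\Phi$, the maximum is finite, and the subsequence converges strongly to every maximizer. In particular, the maximizer is unique. As the initial sequence was arbitrary, $b_\varepsilon\to T_w$ and $\Phi_\varepsilon(b_\varepsilon)\to\Phi(T_w)$. Since $V_\varepsilon=D_\varepsilon(\tau b_\varepsilon)$, the expansion follows. ∎

For $w=0$, the limit is explicit, and we can describe the whole plan.

**Corollary 4.5.** *Let $\mu=\nu\in\mathcal P_2$ with $H(\nu)>-\infty$, and let $T$ be the Brenier map from $\nu$ to $\mathcal N(0,\mathrm{Id})$. Then $m_0=\mathrm{id}$ and*

$$\frac{2}{\sqrt\varepsilon}(\mathrm{id}-m_\varepsilon)\to T\ \text{ in }L^2(\nu),\qquad\frac{\|m_\varepsilon-m_0\|^2}{\varepsilon}\to\frac d4,$$

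$$V_\varepsilon(\nu,\nu)=\frac{d\varepsilon}4\log\frac1{2\pi\varepsilon}+\frac\varepsilon2H(\nu)+o(\varepsilon).\tag{4.4}$$

*The remainder in (4.4) is nonnegative for every $\varepsilon>0$. If $\bar\pi_\varepsilon\in\Pi(\nu,\nu)$ maximizes $\int T(x)\cdot y\,d\pi-\sqrt\varepsilon\,I(\pi)$, then $\mathrm{KL}(\pi_\varepsilon,\bar\pi_\varepsilon)\to0$.*

*Proof.* For $w=0$ and $U\in\mathcal K$, formula (2.1) gives

$$J(U)=\mathrm{KL}(U_\#\nu,\mathcal N(0,\mathrm{Id}))-\tfrac d2\log(2\pi).$$

Hence $T_0=T$, and Theorem 4.4 gives the limits and (4.4). The sign of the remainder follows from $\Phi_\varepsilon(b_\varepsilon)\ge\Phi_\varepsilon(T)\ge\Phi(T)$.

Finally, take $h=\sqrt\varepsilon\,T$. The density formula (F3) shows that $S_\varepsilon(h_\#\nu,\nu)-L_h(\pi_\varepsilon)=\varepsilon\,\mathrm{KL}(\pi_\varepsilon,\bar\pi_\varepsilon)$. By (2.4),

$$\mathrm{KL}(\pi_\varepsilon,\bar\pi_\varepsilon)\le\Phi_\varepsilon(b_\varepsilon)-\Phi_\varepsilon(T)\le\Phi_\varepsilon(b_\varepsilon)-\Phi(T)\to0.\qquad∎$$

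Thus the weak plan at parameter $\varepsilon$ is asymptotically a classical entropic plan between a Gaussian and $\nu$, at the much larger parameter $\sqrt\varepsilon$.

**Remark 4.6.** Optimizing the lower bound in (4.4) over $\varepsilon$ gives an uncertainty inequality. If $X$ and $Y$ have the same law $\nu\in\mathcal P_2$ with finite entropy, then

$$\mathbb E\big|X-\mathbb E[Y\mid X]\big|^2\ge\frac{d}{8\pi e}\exp\Big(\frac{2H(\nu)-4I(X;Y)}{d}\Big).$$

By Corollary 4.5, $I(\pi_\varepsilon)=\frac12H(\nu)-\frac d4\log(2\pi e\varepsilon)+o(1)$. So the ratio of the two sides tends to one along $\pi_\varepsilon$, and the constant is optimal for every such $\nu$.

**Remark 4.7.** The Gaussian limit also holds for the discrete scheme (2.6). Let $\nu$ be as in Corollary 4.5 and supported in the unit ball. Let $q_\varepsilon$ map the ball to finitely many of its points, with $\|q_\varepsilon-\mathrm{id}\|=o(\sqrt\varepsilon)$. Solve (2.6) with both marginals equal to $(q_\varepsilon)_\#\nu$ and the grid from Lemma 2.2. That lemma and (2.5) give

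$$\frac2{\sqrt\varepsilon}\big(q_\varepsilon-m_{\pi^x}\circ q_\varepsilon\big)\to T\quad\text{in }L^2(\nu).$$

### 4.4 Example

We check the constants for $\mu=\nu=\mathcal N(0,s^2)$ on the line. A coupling with correlation $r$ satisfies

$$F_\varepsilon(\pi)\ge s^2(1-r)^2-\tfrac\varepsilon2\log(1-r^2),$$

with equality for the Gaussian coupling. The optimal $r$ tends to one and solves $s^2(1-r)^2=\varepsilon r/(2+2r)$. Hence $x-m_\varepsilon(x)=(1-r)x\sim\frac12\sqrt\varepsilon\,x/s$. This agrees with Corollary 4.5, since $T(x)=x/s$.

## 5 Conclusion

Entropic regularization changes the optimal means in (1.1) unless they are constant. We determined the worst-case order of this change for $d=1$ and $d\ge3$, and its leading term for equal and nearly equal marginals. For equal marginals, this term is the Brenier map onto a Gaussian. The following questions remain open.

* In dimension two, our bounds place $B_2(\varepsilon)$ between the orders $\varepsilon$ and $\varepsilon\log(1/\varepsilon)$.
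* On the line, the best constant in Theorem 4.2(i) lies between $1/4$ and $(1+\log2)/2$.
* Proposition 4.3 and Theorem 4.4 do not cover marginals for which one part of the mass stays in place while another part spreads or contracts.
* For other convex costs $\theta(x-m)$, the dual problem suggests that a density proportional to $e^{-2\theta^*}$ replaces the Gaussian as the law of the rescaled multiplier. We have not proved this.
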